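# Reconstruction of Multilinear Formulas and Depth-4 Circuits is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

An arithmetic formula is *multilinear* if it never multiplies two subformulas that share a variable. In this paper, we study the cost of finding such formulas. Over every field, we show that:

1. The multilinear formula size of a polynomial is NP-hard to approximate within any polynomial. This holds even if the small formula is promised to have depth 5.
2. The same is true for the size of multilinear depth-4 circuits.
3. Some multilinear polynomials have general depth-5 formulas of polynomial size, but need multilinear formulas of superpolynomial size.

Consequently, unless $\mathsf{NP}=\mathsf{RP}$, there is no polynomial-time reconstruction algorithm for multilinear formulas, or for multilinear circuits of any fixed depth at least 4. The algorithm may use membership and equivalence queries, and its output may be polynomially larger than its target.

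## 1 Introduction

Multilinear formulas have had superpolynomial lower bounds for twenty years. Yet efficient algorithms that recover such a formula from its values are known only for random formulas and for narrow subclasses. We explain this by showing that a general algorithm would have to solve SAT.

### 1.1 Multilinear Circuits and Formulas

An *arithmetic circuit* over a field $\mathbb F$ builds a polynomial from variables and constants using $+$ and $\times$ gates. Its *size* is its number of nodes, and it is a *formula* if its graph is a tree. A polynomial is *multilinear* if it has degree at most one in each variable. A circuit is *multilinear* if, at every multiplication gate, no variable appears below two different inputs. For formulas, it makes no difference to the size if one only asks that every gate compute a multilinear polynomial [Raz09].

We will need two classes of small depth:

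- A $\Sigma\Pi\Sigma\Pi$ (depth-4) circuit has the form $\sum_{i=1}^k\prod_j P_{ij}$, where each $P_{ij}$ is written as a sum of monomials. The number $k$ is its *top fan-in*, and we write $\Sigma\Pi\Sigma\Pi(k)$ to display it. In a circuit of size $s$, both $k$ and the number of monomials of each $P_{ij}$ are at most $s$.
- A $\Sigma\Pi\Sigma\Pi\Sigma$ (depth-5) formula has the same form, with each $P_{ij}$ a sum of products of linear functions.

### 1.2 Exact Learning and Reconstruction

An *exact learner* has two ways to access a target polynomial $P$. A *membership query* returns the value of $P$ at a chosen point, possibly in an extension field. An *equivalence query* submits a hypothesis, and returns a point where it differs from $P$ if there is one. A class is *exactly learnable* if some learner finds a correct hypothesis in time polynomial in the number of variables and the size of the target. We allow the learner to be randomized, with success probability $2/3$, and to be told a bound on the size.

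A *reconstruction* algorithm for a class $\mathcal C$ uses membership queries only, and outputs a circuit from $\mathcal C$. As in [Vol15], on a target of size $s$ it may output a circuit of any size $\mathrm{poly}(s)$. Because of this slack, hardness of finding a *smallest* circuit does not imply hardness of reconstruction.

### 1.3 Square Roots and Integer Factorization

Volkovich [Vol15] found an obstacle that survives the slack. Consider a learner for multilinear $\Sigma\Pi\Sigma\Pi(2)$ circuits whose hypotheses are multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuits, for a constant $k$. He showed that it must compute square roots in $\mathbb F$. His proof exhibits a polynomial that is easy to evaluate, but whose small circuits reveal a secret.

Square roots are easy for randomized algorithms, so this obstacle concerns derandomization. Volkovich asked whether learning algorithms for arithmetic circuits can be made to do more, and in particular to factor integers.

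### 1.4 The Cost of Multilinearity

A general formula can compute a multilinear polynomial by creating squares and cancelling them later. Raz [Raz09] proved $n^{\Omega(\log n)}$ lower bounds for multilinear formulas, which raised the question of whether such cancellations can save a superpolynomial factor. In characteristic zero they can, if the multilinear formula must keep the same small product-depth [CLS19]. To our knowledge, no superpolynomial separation was known without a restriction on its depth.

### 1.5 Our Results

Our main result replaces square roots by any problem in $\mathsf{NP}$, and places no bound on the top fan-in of the hypotheses.

**Theorem 1.** *Let $\mathbb F$ be a finite field or $\mathbb Q$. Suppose that one of the following holds:*

1. *Multilinear $\Sigma\Pi\Sigma\Pi\Sigma$ formulas are exactly learnable, with multilinear formulas of any depth as hypotheses.*
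2. *Multilinear $\Sigma\Pi\Sigma\Pi$ circuits are exactly learnable, with multilinear $\Sigma\Pi\Sigma\Pi$ circuits as hypotheses.*

*Then $\mathsf{NP}=\mathsf{RP}$. In particular, integers can be factored in randomized polynomial time.*

A circuit of constant depth unfolds into a formula of polynomial size. Hence, unless $\mathsf{NP}=\mathsf{RP}$, Theorem 1 rules out efficient reconstruction of multilinear circuits of every fixed depth at least 4, as well as of multilinear formulas.

The theorem follows from two deterministic gap reductions. In both, the polynomial is given by a small general formula, so the hardness does not come from black-box access.

**Theorem 2.** *Let $\mathbb F$ be any field and let $c\in\mathbb N$. There is a polynomial-time algorithm that maps a 3-CNF $\varphi$ to a number $s=\mathrm{poly}(|\varphi|)$ and a general depth-5 formula of size at most $s$. This formula computes a multilinear polynomial $P$ such that:*

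- *if $\varphi$ is satisfiable, then $P$ has a multilinear $\Sigma\Pi\Sigma\Pi\Sigma$ formula of size at most $s$;*
- *otherwise, every multilinear formula for $P$ has size greater than $s^c$.*

**Theorem 3.** *Let $\mathbb F$ be any field, let $c\in\mathbb N$ and let $0<\varepsilon<1$. There is a polynomial-time algorithm that maps a 3-CNF $\varphi$ to a number $s=\mathrm{poly}(|\varphi|)$ and a general depth-4 formula of size at most $s$. This formula computes a multilinear polynomial $P$ such that:*

- *if $\varphi$ is satisfiable, then $P$ has a multilinear $\Sigma\Pi\Sigma\Pi$ circuit of size at most $s$ and top fan-in at most $s^\varepsilon$;*
- *otherwise, every multilinear $\Sigma\Pi\Sigma\Pi$ circuit for $P$ has size greater than $s^c$.*

The same construction gives an unconditional answer to the question of Section 1.4.

**Theorem 4.** *Over every field, there are explicit families of $n$-variate multilinear polynomials $P_n$ and $Q_n$, each defined for infinitely many $n$, such that:*

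1. *$P_n$ has a general depth-5 formula of size $\mathrm{poly}(n)$, and needs multilinear formulas of size $n^{\Omega(\log\log n)}$;*
2. *$Q_n$ has a general formula of size $\mathrm{poly}(n)$, and needs multilinear formulas of size $n^{\Omega(\log n/\log\log n)}$.*

### 1.6 Techniques

The reductions pass from graphs to matrices, and then from matrices to polynomials. We describe the second step first.

#### 1.6.1 From Matrices to Polynomials

Consider a sum $\sum_{v,u}M(v,u)A_vB_u$, where $A_v$ and $B_u$ are multilinear polynomials on sets of variables $S_v$ and $T_u$. The sum is multilinear provided that $M(v,u)=0$ whenever $S_v$ meets $T_u$.

A general formula can compute the sum with $\mathrm{rank}(M)$ products. To use a rank-one term in the same way, a multilinear formula must divide the variables between its two sides in advance. This may take many more products, because one division may suit very few pairs $(S_v,T_v)$.

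We arrange $t$ copies of this sum in a cycle. A random restriction turns the result into a product of binomials $x+y$ along a hidden matching. Suppose that no division suits more than an $\eta$ fraction of the pairs. We show that every multilinear formula then has size $\eta^{-\Omega(\log t)}$. The proof uses the rank method of Raz [Raz09], with a random partition drawn from a random matching as in Dvir et al. [DMPY12].

#### 1.6.2 From Colorings to Matrices

We need a matrix of low rank for which good divisions are hard to find. The matrix must be computable without the witness, and the witness must let us decompose *all* of it exactly.

We index the matrix by $r$-tuples of vertices of a graph. The entry $M(v,u)$ is one minus the number of coordinates in which $v$ and $u$ "clash". This follows the unique disjointness matrix, whose rank is much smaller than its cover number [dW03]. The new point is that we make $S_v$ meet $T_u$ for only some of the zero entries. In these entries, the single clash is an edge of the graph and lies in the *first* coordinate where $v$ and $u$ differ.

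A proper coloring locates that coordinate, and this yields a short decomposition. If instead the graph has only small independent sets, then an adaptation of the induction of Kaibel and Weltge [KW15] shows that no division suits many pairs.

### 1.7 Related Work

Efficient reconstruction is known for sparse polynomials [KS01], for multilinear depth-3 circuits of bounded top fan-in [KS09a, BSV21, PSV24], and for multilinear $\Sigma\Pi\Sigma\Pi(2)$ circuits [GKL12]. Bhargava, Saraf and Volkovich [BSV20] reconstruct multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuits, for constant $k$, in time quasi-polynomial in the size and in $|\mathbb F|$. Gupta, Kayal and Lokam [GKL11] reconstruct *random* multilinear formulas. By Theorem 1, their result cannot be extended to the worst case unless $\mathsf{NP}=\mathsf{RP}$.

Earlier NP-hardness results concern circuits of nearly optimal size. Tensor rank is NP-hard to compute [Hås90], and to approximate within a small constant factor [Swe18, BIJL18]. It is NP-hard to find the best variable order for a read-once oblivious branching program [BDGT24]. It is also NP-hard to approximate the least sparsity of an $s$-sparse polynomial under a linear change of variables, within a factor $s^{1/3-\varepsilon}$ [BDSS24]. None of these results excludes an arbitrary polynomial blow-up. Klivans and Sherstov [KS09b] give cryptographic hardness for PAC learning depth-3 arithmetic circuits, without membership queries.

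In the Boolean setting, reductions from coloring to proper learning go back to [PV88]. Large gaps are known for DNF [ABF+08] and, under the randomized Exponential Time Hypothesis, for monotone circuits [CdRGS26]. Those reductions only have to specify the target on the support of a distribution. Ours must specify it at every point.

### 1.8 Organization

Section 2 collects the tools and defines *gadgets*, which formalize the matrices of Section 1.6. Section 3 builds gadgets from graphs. Section 4 turns a gadget into a polynomial and gives the upper bounds. Section 5 proves the lower bounds and Theorem 4. Section 6 proves Theorems 1, 2 and 3, and Section 7 lists open questions. Appendix A proves a variant of a standard decomposition of multilinear formulas.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\mathbb Z_t$ for the integers modulo $t$. The logarithm $\log$ is to base 2. The field $\mathbb F$ is arbitrary, except in the proof of Theorem 1.

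### 2.1 Graph Coloring

Let $\chi(G)$ and $\chi_f(G)$ denote the chromatic and fractional chromatic numbers of $G$. By linear programming duality, $\chi_f(G)\ge m$ if and only if some distribution on the vertices gives every independent set mass at most $1/m$. For an $n$-vertex graph, $\chi(G)\le(1+\ln n)\chi_f(G)$ [Lov75].

We use two hardness results. In both, the reduction is deterministic and maps satisfiable formulas to the first case.

**Lemma 2.1** ([FK98, Zuc07]). *For every $\varepsilon>0$, given an $n$-vertex graph $G$, it is NP-hard to distinguish $\chi(G)\le n^\varepsilon$ from $\chi(G)\ge n^{1-\varepsilon}$.*

**Lemma 2.2** ([Hua13, Section 3], building on [Kho01]). *For every $C\in\mathbb N$ there are constants $k\ge2$ and $\Delta$ such that, given a graph $G$ of maximum degree at most $\Delta$, it is NP-hard to distinguish $\chi(G)\le k$ from $\chi_f(G)\ge 2k^C$.*

The main theorem of [Hua13] is worded in terms of $\chi$, and Lemma 2.2 is the form that its proof gives. For a large constant $K$, that proof builds a vertex-weighted graph which is $O(K^3)$-colorable in the first case. In the second case, every independent set has a $2^{-\Omega(K)}$ fraction of the weight. The degree is bounded in terms of $K$, since the underlying Label Cover instance has constant degree and constant alphabets. Lemma 2.2 is needed only for our depth-4 results.

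### 2.2 Relative Rank

Suppose that a set $\Omega$ of variables is divided into *row* variables and *column* variables. The coefficients of a multilinear $g\in\mathbb F[\Omega]$ then form a matrix, indexed by the multilinear monomials in the two kinds of variables. We write $\mathrm{relrk}(g)$ for the rank of this matrix divided by $2^{|\Omega|/2}$.

**Fact 2.3** ([Nis91, Raz09]).

1. *$\mathrm{relrk}(g+g')\le\mathrm{relrk}(g)+\mathrm{relrk}(g')$.*
2. *If $g$ and $g'$ are taken over disjoint sets of variables and $gg'$ over their union, then $\mathrm{relrk}(gg')=\mathrm{relrk}(g)\,\mathrm{relrk}(g')$.*
3. *$\mathrm{relrk}(g)\le2^{-|\delta|/2}$, where $\delta$ is the number of row variables minus the number of column variables.*
4. *If $g$ has at most $s$ monomials, then $\mathrm{relrk}(g)\le s\,2^{-|\Omega|/2}$.*

Now fix a perfect matching on $\Omega$. A *random orientation* makes one variable of each matched pair a row variable and the other a column variable, uniformly and independently. A set $W$ *cuts* a pair if it contains exactly one of its two variables. Let $\mathrm{cut}(W)$ be the number of pairs that $W$ cuts.

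**Lemma 2.4.** *Let $\Omega_1,\dots,\Omega_\ell$ be a partition of $\Omega$, and let $g_\gamma\in\mathbb F[\Omega_\gamma]$ be multilinear. Under a random orientation,*
$$\mathbb E\big[\mathrm{relrk}(g_1\cdots g_\ell)\big]\le\prod_{\gamma=1}^\ell\big(1+\mathrm{cut}(\Omega_\gamma)\big)^{-1/26}.$$

*Proof.* Let $Z$ be a fixed integer plus a sum of $j\ge1$ independent uniform signs. We claim that
$$\mathbb E\,2^{-|Z|/2}\le\min\{3/4,\ 3/\sqrt j\}\le(1+2j)^{-1/13}.\tag{1}$$
The bound $3/4$ follows by fixing all signs but one. For the bound $3/\sqrt j$, each value of $Z$ has probability at most $1/\sqrt j$, and the sum of $2^{-|z|/2}$ over the integers of one parity is at most 3. The second inequality holds for $j\le16$ because $(4/3)^{13}>33$. For $j\ge16$ we have $3/\sqrt j\le(33j/16)^{-1/13}\le(1+2j)^{-1/13}$. The resulting bound $(1+2j)^{-1/13}$ also holds for $j=0$.

By Fact 2.3, the relative rank of the product is at most $\prod_\gamma2^{-|\delta_\gamma|/2}$, where $\delta_\gamma$ is the number of row variables minus the number of column variables in $\Omega_\gamma$. Divide $[\ell]$ into two sides $\Gamma_0,\Gamma_1$ so that as many pairs as possible cross between the sides. Then each $\Omega_\gamma$ meets at least $\mathrm{cut}(\Omega_\gamma)/2$ crossing pairs, since otherwise we could move $\gamma$ to the other side.

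Fix the orientations of the non-crossing pairs. The variables $\delta_\gamma$ for $\gamma\in\Gamma_0$ now depend on disjoint sets of signs. By (1), the expectation is at most $\prod_{\gamma\in\Gamma_0}(1+\mathrm{cut}(\Omega_\gamma))^{-1/13}$. The same holds for $\Gamma_1$, and we take the geometric mean of the two bounds. □

The next lemma is the log-product decomposition (see [SY10]), with the parts measured only inside a set $Y$. It is proved in Appendix A.

**Lemma 2.5.** *Let $\Phi$ be a multilinear formula with $s$ leaves over the variables $\Omega$. Let $Y\subseteq\Omega$, and let $\ell,L\ge1$ be integers with $|Y|\ge3^{\ell-1}L$. Then $\Phi$ computes a sum of at most $s$ products $g_1\cdots g_\ell$. Each product has its own partition $\Omega_1,\dots,\Omega_\ell$ of $\Omega$, in which $g_\gamma\in\mathbb F[\Omega_\gamma]$ is multilinear and $|\Omega_\gamma\cap Y|\ge L$ for all $\gamma$.*

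### 2.3 Gadgets

**Definition 2.6** (Gadget). *A* gadget *of* width *$w$, where $w$ is a power of two, consists of:*

- *a finite set $V$ of* labels*;*
- *sets $S_v$ and $T_v$ of size $w$ for each $v\in V$, whose union $R$ is the set of* resources*;*
- *a matrix $M\in\mathbb Z^{V\times V}$ such that $M(v,v)=1$ for all $v$, and $M(v,u)=0$ whenever $S_v\cap T_u\ne\emptyset$.*

In particular $S_v\cap T_v=\emptyset$. The first notion below gives upper bounds, and the second gives lower bounds.

**Definition 2.7** (Decomposition). *A* decomposition of length $K$ *is an identity $M=\sum_{\rho=1}^K\bar a_\rho\bar b_\rho^{\top}$ with $\bar a_\rho,\bar b_\rho\in\{0,\pm1\}^V$. It is* disjoint *if $S_v\cap T_u=\emptyset$ whenever $\bar a_\rho(v)\bar b_\rho(u)\neq0$ for some $\rho$.*

**Definition 2.8** (Unsplittability). *A set $X\subseteq R$* splits *a label $v$ if $S_v\subseteq X$ and $T_v\cap X=\emptyset$. For $0<\eta\le1$, the gadget is* $\eta$-unsplittable *if there is a distribution $\mu$ on $V$ such that $\Pr_{v\sim\mu}[X\text{ splits }v]\le\eta$ for every $X\subseteq R$.*

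## 3 From Colorings to Gadgets

In this section we encode a graph as a gadget. The construction uses neither a $k$-coloring nor the distribution $\mu$. These appear only in the analysis.

**Lemma 3.1.** *Let $G$ be an $n$-vertex graph of maximum degree at most $\Delta$, where $1\le\Delta<n$. Let $m\ge2$ and $r\ge1$ be integers, and put $D=m(\Delta+1)$. In time $\mathrm{poly}((mn)^r)$ one can construct a gadget with*
$$|V|=(mn)^r,\qquad w\le2\min\{|V|,\ r\Delta D^r\},$$
*together with a decomposition of length at most $1+rD^2$. Moreover:*

1. *If $\chi(G)\le k$, then the gadget has a disjoint decomposition of length at most $2rk^{2r}D^4$.*
2. *If $\chi_f(G)\ge m$, then the gadget is $(2/m)^r$-unsplittable.*

*Proof.* Color $G$ greedily with $\Delta+1$ colors. Let $U$ be the vertex set of $m$ disjoint copies of $G$. The *type* $\tau(x)$ of $x\in U$ consists of its copy and its greedy color, so there are $D$ types. Two types *clash* if they have the same copy and different greedy colors. Two vertices clash if their types do. Thus adjacent vertices clash, while equal vertices and vertices in different copies do not.

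**The matrix.** Let $V=U^r$, and define
$$M(v,u)=1-\big|\{i: v_i\text{ clashes with }u_i\}\big|=1-\sum_{i=1}^r\ \sum_{\theta,\theta'\text{ clashing}}\mathbf 1[\tau(v_i)=\theta]\cdot\mathbf 1[\tau(u_i)=\theta'].\tag{2}$$
This is a decomposition of length at most $1+rD^2$, and $M(v,v)=1$.

Call a pair $(v,u)$ *critical at $j$* if:

- $v_i=u_i$ for all $i<j$;
- $v_j$ is adjacent to $u_j$;
- $v_i$ does not clash with $u_i$ for any $i>j$.

A critical pair has exactly one clash. Hence $j$ is unique and $M(v,u)=0$.

**The resources.** To a pair that is critical at $j$ we attach the resource
$$p(v,u)=\big(j,\ (v_1,\dots,v_j),\ u_j,\ \tau(v),\ \tau(u)\big),$$
where $\tau$ is applied to each coordinate. We put $p(v,u)$ in both $S_v$ and $T_u$.

We claim that $S_v\cap T_u\ne\emptyset$ exactly when $(v,u)$ is critical. One direction is immediate. For the other, suppose that $p(v,u')=p(v',u)$ for two pairs that are critical at $j$. Then $v_i=v'_i=u_i$ for $i<j$. The vertex $v_j$ is adjacent to $u'_j=u_j$. Since $\tau(u')=\tau(u)$, the labels $v$ and $u$ have no clash after $j$. So $(v,u)$ is critical.

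Clearly $|S_v|\le|V|$. Given $v$, the resource $p(v,u)$ is determined by $j$, the neighbor $u_j$ of $v_j$, and $\tau(u)$. Hence $|S_v|\le r\Delta D^r$. The same bounds hold for $T_u$.

Let $w$ be the least power of two that bounds all these sizes. Pad the sets $S_v$ to size $w$ from one fresh set of resources, and the sets $T_u$ from another. Padding changes no intersection $S_v\cap T_u$, so we obtain a gadget.

**Proof of Item 1.** A decomposition is disjoint exactly when each of its terms vanishes on all critical pairs. Let $\xi$ be a proper $k$-coloring of $G$, repeated on every copy. Partition $V\times V$ into at most $k^{2r}$ rectangles according to the color sequences $\xi(v)$ and $\xi(u)$. The restriction of a rank-one term to a rectangle has rank at most one, so we may treat each rectangle separately.

If the two sequences are equal, then the rectangle contains no critical pair, and we use the restriction of (2).

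Otherwise, let $j$ be the first position where the sequences differ. Every critical pair in the rectangle is critical at this $j$. Subdivide the rectangle into at most $D^2$ rectangles according to $\tau(v_j)$ and $\tau(u_j)$. There are two cases.

- The two types do not clash. Then the subrectangle has no critical pair, and again we use the restriction of (2).
- The two types clash. Then on the subrectangle, the term with $i=j$ in (2) cancels the constant 1. We drop both and restrict the other terms. Each of them is supported on pairs with at least two clashes, and such pairs are not critical.

The total number of terms is at most $k^{2r}D^2(1+rD^2)\le2rk^{2r}D^4$.

**Proof of Item 2.** Let $\mu_0$ give every independent set of $G$ mass at most $1/m$. Let $\mu_1$ be the distribution on $U$ that picks a uniform copy and then a vertex from $\mu_0$. We take $\mu=\mu_1^r$.

If $X$ splits both $v$ and $u$, then $S_v\cap T_u=\emptyset$. It therefore suffices to prove that
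$$\mu_1^r(I)\le(2/m)^r\quad\text{whenever no two elements of }I\subseteq U^r\text{ form a critical pair.}$$
We use induction on $r$. The case $r=0$ is trivial.

For $v'\in U^{r-1}$, let $F(v')=\{x\in U:(v',x)\in I\}$. This set is independent, since an edge inside it would give a pair that is critical at $r$.

Choose a random set $J\subseteq U$ by drawing one vertex from each copy, independently and according to $\mu_0$. No two elements of $J$ clash. Let
$$I_J=\{v'\in U^{r-1}:F(v')\cap J\ne\emptyset\}.$$
A critical pair in $I_J$ would extend, by elements of $J$, to a critical pair in $I$. By induction, $\mu_1^{r-1}(I_J)\le(2/m)^{r-1}$ for every $J$.

Fix $v'$, and let $\pi_a\le1/m$ be the $\mu_0$-mass of $F(v')$ in the $a$-th copy. Then $\pi=\sum_a\pi_a\le1$ and $\mu_1(F(v'))=\pi/m$. Hence
$$\Pr_J[v'\in I_J]=1-\prod_{a=1}^m(1-\pi_a)\ge1-e^{-\pi}\ge\frac\pi2=\frac m2\,\mu_1(F(v')).$$
Averaging over $v'$ gives $\mu_1^r(I)\le\frac2m\,\mathbb E_J\big[\mu_1^{r-1}(I_J)\big]\le(2/m)^r$. □

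## 4 From Gadgets to Polynomials

Fix a gadget of width $w$, an integer $t\ge4$, and a power of two $B\ge2$. Put $q=2wB$. Let $\mathrm{Aff}$ be the group of invertible affine maps of $\mathrm{GF}(q)$. This field serves only as an index set and is unrelated to $\mathbb F$. A uniform element of $\mathrm{Aff}$ sends any two distinct points to a uniform pair of distinct points.

We call the elements $i\in\mathbb Z_t$ *sites*. Each site has three kinds of variables:

- a *block* $X_{i,p}$ of $B$ variables for every resource $p\in R$;
- a set $Y_i=\{y_{i,\alpha}:\alpha\in\mathrm{GF}(q)\}$;
- a *selector* $z_{i,u,v,\sigma}$ for every $u,v\in V$ and $\sigma\in\mathrm{Aff}$.

Since $|R|\le2w|V|$, there are $\Theta(t|V|^2q^2)$ variables in all. We write $Y=\bigcup_iY_i$.

**Definition 4.1.** *For $i\in\mathbb Z_t$ and $u,v\in V$, the set*
$$\bigcup_{p\in T_u}X_{i-1,p}\ \cup\ \bigcup_{p\in S_v}X_{i,p}$$
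*has exactly $q$ variables. List them in any fixed way as $x_{i,u,v}(\alpha)$, for $\alpha\in\mathrm{GF}(q)$. Define*
$$H_i(u,v)=\sum_{\sigma\in\mathrm{Aff}}z_{i,u,v,\sigma}\prod_{\alpha\in\mathrm{GF}(q)}\big(x_{i,u,v}(\alpha)+y_{i,\sigma(\alpha)}\big),$$
$$P_{t,B}=\sum_{\bar u,\bar v\in V^t}\ \prod_{i\in\mathbb Z_t}M(v_i,u_{i+1})\,H_i(u_i,v_i).$$

Here and below, a subscript on a label refers to a site.

**Lemma 4.2.** *The polynomial $P_{t,B}$ is multilinear. From a decomposition of length $K$ one can construct the following formulas for it, with constants $\pm1$, in time polynomial in the stated bounds:*

1. *a $\Sigma\Pi\Sigma\Pi\Sigma$ formula of size $O(tK^t|V|^2q^3)$;*
2. *a $\Sigma\Pi\Sigma\Pi$ formula of size $O(tK^t|V|^2q^32^q)$ and top fan-in at most $K^t$;*
3. *if $t$ is a power of two, a formula of size $O((4K)^{\log t+1}|V|^2q^3)$.*

*If the decomposition is disjoint, then the formulas in Items 1 and 2 are multilinear.*

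*Proof.* Each $H_i(u_i,v_i)$ is multilinear. Two of these factors can share a variable only if it lies in a block $X_{i,p}$ with $p\in S_{v_i}\cap T_{u_{i+1}}$. In that case $M(v_i,u_{i+1})=0$. Thus $P_{t,B}$ is multilinear.

Substituting the decomposition gives
$$P_{t,B}=\sum_{\bar\rho\in[K]^t}\ \prod_{i\in\mathbb Z_t}G_i(\rho_{i-1},\rho_i),\qquad G_i(\rho,\rho')=\sum_{u,v\in V}\bar b_\rho(u)\,\bar a_{\rho'}(v)\,H_i(u,v).\tag{3}$$
We omit all zero terms. Each $G_i(\rho,\rho')$ has a $\Sigma\Pi\Sigma$ formula of size $O(|V|^2q^3)$, which proves Item 1. Expanding each product of $q$ binomials proves Item 2. For Item 3, note that (3) is the trace of a product of $t$ matrices of order $K$. We multiply them along a balanced binary tree, and each level increases the formula size of an entry by a factor of at most $4K$.

Suppose now that the decomposition is disjoint. A block $X_{i,p}$ appears in $G_i(\rho_{i-1},\rho_i)$ only if $p\in S_v$ for some $v$ with $\bar a_{\rho_i}(v)\ne0$. It appears in $G_{i+1}(\rho_i,\rho_{i+1})$ only if $p\in T_u$ for some $u$ with $\bar b_{\rho_i}(u)\ne0$. These cannot both happen. Hence the factors of each product in (3) share no variable. □

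## 5 From Gadgets to Lower Bounds

Throughout this section, the gadget is $\eta$-unsplittable with respect to a distribution $\mu$. Both lower bounds use the following random restriction.

**Definition 5.1.** *Choose $v_i\sim\mu$ and a uniform $\sigma_i\in\mathrm{Aff}$ for every $i\in\mathbb Z_t$, all independently. Set the selectors $z_{i,v_{i-1},v_i,\sigma_i}$ to 1, and all other selectors to 0. Set the block $X_{i,p}$ to 0 whenever $p\notin S_{v_i}\cup T_{v_i}$. The remaining variables are* live.

All of $Y$ is live. Since $M(v,v)=1$, the restriction turns $P_{t,B}$ into
$$\prod_{i\in\mathbb Z_t}\ \prod_{\alpha\in\mathrm{GF}(q)}\big(x_{i,v_{i-1},v_i}(\alpha)+y_{i,\sigma_i(\alpha)}\big).$$
These binomials form a perfect matching on the live variables. A block $X_{i,p}$ is matched into $Y_i$ if $p\in S_{v_i}$, and into $Y_{i+1}$ if $p\in T_{v_i}$.

We give this matching a random orientation. From now on, $\mathrm{relrk}(g)$ denotes the relative rank of the restriction of $g$, taken over the live variables. Each binomial has relative rank 1, so $\mathrm{relrk}(P_{t,B})=1$ always. By subadditivity,
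$$P_{t,B}=\sum_jF_j\quad\Longrightarrow\quad\sum_j\mathbb E\,\mathrm{relrk}(F_j)\ge1.\tag{4}$$

We first show that a set of variables fixed in advance is unlikely to separate two neighboring sites without cutting many pairs. Say that $W$ has a *$\beta$-boundary at $i$* if
$$|Y_i\cap W|\ge\beta q\qquad\text{and}\qquad|Y_{i+1}\setminus W|\ge\beta q.$$

**Lemma 5.2.** *Let $\beta>0$, and let $J\subseteq\mathbb Z_t$ be such that the sets $\{i,i+1\}$, for $i\in J$, are disjoint. For each $i\in J$, fix a set $W_i$ with a $\beta$-boundary at $i$. Say that $i$* fails *if $W_i$ cuts fewer than $\beta B/4$ of the pairs that meet $Y_i\cup Y_{i+1}$. Then for every $J'\subseteq J$,*
$$\Pr[\text{every }i\in J'\text{ fails}]\le\Big(\eta+\frac8{\beta B}\Big)^{|J'|}.$$

*Proof.* Let $R_i=\{p\in R:|X_{i,p}\cap W_i|\ge B/2\}$. Condition on all the labels, and suppose that $R_i$ does not split $v_i$. Then one of the following holds.

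- Some $p\in S_{v_i}$ is not in $R_i$. Then $X_{i,p}$ contains $B/2$ variables outside $W_i$. They are matched by $\sigma_i$ into $Y_i$, at least a $\beta$ fraction of which is inside $W_i$.
- Some $p\in T_{v_i}$ is in $R_i$. Then $X_{i,p}$ contains $B/2$ variables inside $W_i$. They are matched by $\sigma_{i+1}$ into $Y_{i+1}$, at least a $\beta$ fraction of which is outside $W_i$.

In either case, let $Z$ count how many of these $B/2$ variables lie in a cut pair. Then $\mathbb EZ\ge\beta B/2$. Any two of the variables receive a uniform pair of distinct partners. Their indicators therefore have non-positive covariance, so $\mathrm{Var}\,Z\le\mathbb EZ$. By Chebyshev's inequality,
$$\Pr[Z<\beta B/4]\le4/\mathbb EZ\le8/(\beta B).$$

Given the labels, the failure of $i$ depends only on $\sigma_i$ and $\sigma_{i+1}$, so the failures are independent. The conditional probability that all of $J'$ fail is therefore at most
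$$\prod_{i\in J'}\Big(\mathbf 1[R_i\text{ splits }v_i]+\frac8{\beta B}\Big).$$
The labels are independent, and $R_i$ splits $v_i$ with probability at most $\eta$. Taking the expectation proves the lemma. □

### 5.1 Formulas

**Lemma 5.3.** *Let $h\ge1$ be an integer, let $t=16^h$, and suppose that $B\ge8t\eta^{-26}$. Then every multilinear formula for $P_{t,B}$ has size at least $(3\eta)^{-h}$.*

*Proof.* We apply Lemma 2.5 to the set $Y$, with $\ell=2h$ and $L=(\ell+1)q$. This is allowed because $|Y|=16^hq\ge3^{2h-1}(2h+1)q$. By (4), it suffices to show that each resulting product $F=g_1\cdots g_\ell$ satisfies $\mathbb E\,\mathrm{relrk}(F)\le(3\eta)^h$. Let $\Omega_1,\dots,\Omega_\ell$ be its partition, and put $\beta=1/t$.

We claim that there are *distinct* sites $i_1,\dots,i_\ell$ such that $\Omega_\gamma$ has a $\beta$-boundary at $i_\gamma$. Call a site $i$ *$\gamma$-full* if $|Y_i\setminus\Omega_\gamma|<\beta q$. Not every site is $\gamma$-full, because $|Y\setminus\Omega_\gamma|\ge L>\beta qt$.

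Suppose first that $\gamma$ has a full site. Going around the cycle, we find a $\gamma$-full site $i_\gamma$ whose successor is not $\gamma$-full. Then $\Omega_\gamma$ has a $\beta$-boundary at $i_\gamma$. A site is full for at most one $\gamma$, so these choices are distinct.

Suppose next that $\gamma$ has no full site. Then $\Omega_\gamma$ has a $\beta$-boundary at every $i$ with $|Y_i\cap\Omega_\gamma|\ge\beta q$. There are at least $(L-\beta qt)/q=\ell$ such sites, so we can choose one that is still unused. This proves the claim.

Among the $2h$ chosen sites, let $J$ be a set of $h$ sites of the same parity. Since $t$ is even, Lemma 5.2 applies to $J$ with $W_{i_\gamma}=\Omega_\gamma$. The assumption on $B$ gives $8/(\beta B)\le\eta$ and $(\beta B/4)^{-1/26}\le\eta$. By Lemma 2.4,
$$\mathbb E\,\mathrm{relrk}(F)\le\mathbb E\prod_{i\in J}\big(1+\mathrm{cut}(W_i)\big)^{-1/26}\le\mathbb E\prod_{i\in J}\big(\mathbf 1[i\text{ fails}]+\eta\big).$$
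Expanding the last product and applying Lemma 5.2 to each subset of $J$ bounds it by $(2\eta+\eta)^h$. □

*Proof of Theorem 4.* Apply Lemma 3.1 to the complete graph on four vertices, with $\Delta=3$, $m=4$ and growing $r$. The gadget has $16^r$ labels and is $2^{-r}$-unsplittable. It has a decomposition of length $K=O(r)$.

Take $B=2^{27r+3}$ and any $t=16^h\le2^r$. Then $P_{t,B}$ has $n=2^{\Theta(r)}$ variables. By Lemma 5.3, it needs multilinear formulas of size $(2^r/3)^h=n^{\Omega(h)}$.

For Item 1, let $h$ be the largest integer with $16^h\le r/\log r$. Then $h=\Theta(\log\log n)$ and $K^t=2^{O(r)}$, so Item 1 of Lemma 4.2 gives size $\mathrm{poly}(n)$.

For Item 2, let $h=\lfloor r/(4\log r)\rfloor$. Then $h=\Theta(\log n/\log\log n)$ and $(4K)^{\log t+1}=2^{O(r)}$, so Item 3 of Lemma 4.2 gives size $\mathrm{poly}(n)$. □

### 5.2 Depth-4 Circuits

The depth-4 upper bound of Lemma 4.2 is polynomial only when $q$ is logarithmic, and Lemma 5.3 is then too weak. We use instead the fact that a product of sparse polynomials needs many factors in order to have high relative rank.

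**Lemma 5.4.** *Let $\kappa,h\ge1$ be integers and let $t=4\kappa h$. Suppose that $B\ge64/\eta$ and $q\ge\eta^{-832\kappa w}$. Then every multilinear $\Sigma\Pi\Sigma\Pi$ circuit for $P_{t,B}$ has size at least*
$$\tfrac12\min\big\{2^{\kappa q/4},\ (9\eta)^{-h}\big\}.$$

*Proof.* A circuit of size $s$ is a sum of at most $s$ products $F=\prod_\gamma g_\gamma$. The factors of $F$ have at most $s$ monomials each, and use disjoint sets of variables $\Omega_\gamma$. By adding a factor equal to 1, we may assume that these sets partition all the variables. We will show that
$$\mathbb E\,\mathrm{relrk}(F)\le s\,2^{-\kappa q/2}+(9\eta)^h.\tag{5}$$
Together with (4), this gives $1\le s^22^{-\kappa q/2}+s(9\eta)^h$, which implies the lemma.

Call a restriction *crowded* if some $\Omega_\gamma$ has more than $\kappa q$ live variables. For such a restriction, Fact 2.3 gives $\mathrm{relrk}(F)\le s2^{-\kappa q/2}$. If $|\Omega_\gamma\cap Y|>\kappa q$ for some $\gamma$, then every restriction is crowded and (5) holds. So assume that $|\Omega_\gamma\cap Y|\le\kappa q$ for all $\gamma$.

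Divide the cycle into $2h$ arcs of $2\kappa$ consecutive sites. No part holds a strict majority of $Y_i$ at every site $i$ of an arc. Hence each arc contains two consecutive sites $i,i+1$ such that no part holds a strict majority of both $Y_i$ and $Y_{i+1}$. Let $J$ contain one such $i$ from each arc.

Fix $i\in J$. Let $\pi_\gamma$ and $\pi'_\gamma$ be the fractions of $Y_i$ and of $Y_{i+1}$ that lie in $\Omega_\gamma$. We have $\sum_\gamma\pi_\gamma\pi'_\gamma\le1/2$. This is clear if every $\pi_\gamma$ is at most $1/2$. Otherwise some $\gamma$ has $\pi_\gamma>1/2\ge\pi'_\gamma$, and the sum is at most $\pi_\gamma\pi'_\gamma+(1-\pi_\gamma)(1-\pi'_\gamma)\le1/2$.

For a uniformly random union $W$ of parts, it follows that
$$\mathbb E_W\left[\frac{|Y_i\cap W|}{q}\cdot\frac{|Y_{i+1}\setminus W|}{q}\right]=\frac14\Big(1-\sum_\gamma\pi_\gamma\pi'_\gamma\Big)\ge\frac18.$$
So some union of parts $W_i$ has a $\frac18$-boundary at $i$.

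By Lemma 5.2, the probability that at least $h$ sites of $J$ fail is at most $\binom{2h}h(2\eta)^h\le(8\eta)^h$.

Consider a restriction that is not crowded, and in which fewer than $h$ sites fail. At least $hB/32$ pairs join two different parts, so $\sum_\gamma\mathrm{cut}(\Omega_\gamma)\ge hB/16$. Each $\mathrm{cut}(\Omega_\gamma)$ is at most $\kappa q$. By concavity of the logarithm, $1+d\ge q^{d/(\kappa q)}$ for $0\le d\le\kappa q$. Lemma 2.4 now bounds the expectation over the orientation by
$$q^{-hB/(416\kappa q)}=q^{-h/(832\kappa w)}\le\eta^h.$$
Adding the three contributions and using $(8\eta)^h+\eta^h\le(9\eta)^h$ proves (5). □

## 6 From Learning to Satisfiability

We now choose the parameters of the two gap reductions, and then derive Theorem 1. In both reductions we may assume, by padding, that the number $n$ of vertices exceeds any given constant. In both, the number of variables will be at most $s$.

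*Proof of Theorem 2.* Fix the constants $h=200c$ and $r=t=16^h$. Map $\varphi$ to an $n$-vertex graph $G$ by Lemma 2.1, with $\varepsilon=1/r$. Apply Lemma 3.1 with $\Delta=n-1$ and $m=\lfloor\sqrt n\rfloor$. Let $B$ be the least power of two that is at least $n^{9r}$. Then
$$D\le n^{3/2},\qquad|V|\le n^{2r},\qquad q=2wB\le8n^{11r}.$$

Let $P=P_{t,B}$ and $s=n^{47r}$. By Item 1 of Lemma 4.2, any decomposition of length at most $n^9$ gives a depth-5 formula for $P$ of size $O(t\,n^{9r+4r+33r})\le s$. The explicit decomposition has length at most $1+rD^2\le n^9$, and we output the formula that it gives.

If $\varphi$ is satisfiable, then $\chi(G)\le n^{1/r}$. By Lemma 3.1, there is a disjoint decomposition of length at most $2r\cdot n^2\cdot n^6\le n^9$. It gives a multilinear depth-5 formula of size at most $s$.

If $\varphi$ is unsatisfiable, then $\chi_f(G)\ge n^{1-1/r}/(1+\ln n)\ge m$. Since $(2/m)^r\le n^{-r/3}$, the gadget is $\eta$-unsplittable for $\eta=n^{-r/3}$. We have $B\ge8t\eta^{-26}$. By Lemma 5.3, every multilinear formula for $P$ has size at least
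$$(3\eta)^{-h}\ge n^{rh/4}=n^{50rc}>s^c.\qquad\square$$

*Proof of Theorem 3.* Put $\kappa=24c$ and $C=\lceil192\kappa c/\varepsilon\rceil$. Let $k$ and $\Delta$ be the constants of Lemma 2.2, and map $\varphi$ to an $n$-vertex graph $G$ by that lemma. Put $m=2k^C$ and $D=m(\Delta+1)$. Choose a constant $r$ with $2rD^4\le k^r$, and apply Lemma 3.1.

Let $K=k^{3r}$ and $\eta=K^{-C/3}$. The width $w$ is bounded by a constant, and the explicit decomposition has length at most $K$. If $\varphi$ is satisfiable, there is also a disjoint decomposition of length at most $K$. If it is not, the gadget is $\eta$-unsplittable, since $(2/m)^r=\eta$.

Let $q$ be the least power of two that is at least $\log|V|$, so that $|V|\le2^q\le|V|^2$. Set
$$B=\frac q{2w},\qquad h=\Big\lfloor\frac{\varepsilon q}{4\kappa\log K}\Big\rfloor,\qquad t=4\kappa h,\qquad s=2^{5q},\qquad P=P_{t,B}.$$
Then $s=\mathrm{poly}(n)$ and $K^t\le2^{\varepsilon q}\le s^\varepsilon$. By Item 2 of Lemma 4.2, a decomposition of length at most $K$ gives a depth-4 formula of size $O(tq^32^{4q})\le s$. We output the formula given by the explicit decomposition. If $\varphi$ is satisfiable, the disjoint decomposition gives the required multilinear circuit.

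Suppose that $\varphi$ is unsatisfiable. The conditions of Lemma 5.4 hold for large $n$, because $q$ grows while $\kappa$, $w$ and $1/\eta$ stay bounded. We have $2^{\kappa q/4}=2^{6cq}$. Since $K\ge8$ and $C\ge24$, we also have $9\eta\le K^{-C/4}$. For large $n$ we have $h\ge\varepsilon q/(8\kappa\log K)$, and therefore
$$(9\eta)^{-h}\ge2^{C\varepsilon q/(32\kappa)}\ge2^{6cq}.$$
Thus every multilinear depth-4 circuit for $P$ has size at least $2^{6cq-1}>s^c$. □

It remains to run a learner on these polynomials. As in [Vol15], its queries are answered using a representation that lies outside its class of hypotheses.

```
Input:  a 3-CNF φ, and an exact learner A that runs in time s^c
Output: whether φ is satisfiable

1  Compute s and a general formula Φ for P (Theorem 2 or Theorem 3).
2  Run A with size bound s, for at most s^c steps.
3  On a membership query: answer by evaluating Φ.
4  On an equivalence query Ψ, or on the final output Ψ:
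5      if Ψ is not in the class of hypotheses, reject;
6      compare Ψ with Φ at random points;
7      if no difference is found, accept;
8      otherwise return a counterexample with coordinates in {0,1}.
9  Reject.
```

**Algorithm 1:** Satisfiability from an exact learner

*Proof of Theorem 1.* Our targets have constants $\pm1$, and our counterexamples will have coordinates in $\{0,1\}$. So there is a constant $c$ such that the learner runs in time $s^c$ on every such target of size at most $s$ with at most $s$ variables. Run Algorithm 1 with this $c$. In Line 1, use Theorem 2 in the first case of the theorem, and Theorem 3 with $\varepsilon=1/2$ in the second.

Line 5 is a syntactic check. In Line 6 we use the Schwartz–Zippel test [Sch80, Zip79], over an extension field if necessary, with error at most $2^{-s}$.

For Line 8, we have a point where the multilinear polynomial $\Psi-\Phi$ is non-zero. As a function of any one coordinate this polynomial is affine, so it stays non-zero when that coordinate is changed to one of 0 and 1. Changing the coordinates in turn gives the counterexample. Hence the algorithm runs in polynomial time.

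If $\varphi$ is satisfiable, then $P$ is a legal target of size at most $s$, and every answer given to the learner is valid. The algorithm accepts with probability at least $2/3$.

If $\varphi$ is unsatisfiable, then no legal hypothesis of size at most $s^c$ computes $P$. The algorithm accepts with probability at most $s^c2^{-s}$.

Thus $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$ [Ko82]. Finding a non-trivial factor of an integer is an $\mathsf{NP}$ search problem, so the last claim follows. □

## 7 Discussion & Open Questions

We have shown that for multilinear formulas, and for multilinear circuits of depth at least 4, finding a small representation is NP-hard even with polynomial slack. The hardness depends on the form of the hypotheses. Our polynomials have small general formulas, which the reduction writes down, so Theorem 1 says nothing about unrestricted learners.

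The main remaining case is depth 3. Is it NP-hard to reconstruct multilinear $\Sigma\Pi\Sigma$ circuits of unbounded top fan-in? The set-multilinear case is especially interesting, since that class is learnable with branching programs as hypotheses [BBB+00].

Can the targets in Theorem 2 be lowered to depth 4, with all multilinear formulas still allowed as hypotheses? Can the hypotheses be enlarged to multilinear circuits of any depth? The latter needs a different polynomial, since Definition 4.1 expresses $P_{t,B}$ by a small multilinear branching program.

Finally, can the separation of Theorem 4 be raised to $n^{\Omega(\log n)}$ over every field, or be witnessed by a general formula of depth 3?

## A Decomposing Multilinear Formulas

*Proof of Lemma 2.5.* We may assume that all gates have fan-in two, since this does not change the number of leaves. We use induction on $\ell$ and, for fixed $\ell$, on $s$. For $\ell=1$ the polynomial itself is the required product. Let $\ell\ge2$, so that $|Y|\ge3$.

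Suppose first that fewer than $|Y|/3$ variables of $Y$ appear in $\Phi$. Extend the set of variables of $\Phi$ to a set $\Omega'$ with exactly $\lceil|Y|/3\rceil$ variables of $Y$. Apply the induction hypothesis to $\Phi$ over $\Omega'$, with $\ell-1$ parts. Add to each product the factor 1 on $\Omega\setminus\Omega'$. This set has at least $|Y|/3\ge L$ variables of $Y$.

Otherwise, walk down from the root, always moving to the child with more variables of $Y$. Stop at the first node that has at most $2|Y|/3$ of them. It has at least $|Y|/3$ of them. Let $\Phi'$ be the subformula at this node, with variable set $\Omega'$ and $s'$ leaves. As polynomials,
$$\Phi=A\cdot\Phi'+\Phi_0.$$
Here $A$ is the product of the other inputs of the multiplication gates above $\Phi'$, and $\Phi_0$ is obtained by replacing $\Phi'$ with 0.

By multilinearity, $A$ is a multilinear polynomial in $\Omega\setminus\Omega'$, and this set has at least $|Y|/3\ge L$ variables of $Y$. By induction on $\ell$, the polynomial $\Phi'$ is a sum of at most $s'$ products with $\ell-1$ parts over $\Omega'$. Multiplying by $A$ gives at most $s'$ products of the required form.

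Finally, $\Phi_0$ is either zero or simplifies to a multilinear formula with at most $s-s'$ leaves. By induction on $s$, it contributes at most $s-s'$ further products. □
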